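# Short Proofs of Two Failure Modes in AI Retraining Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that is retrained greedily on user feedback can do badly even when it shares its users' objective. Banihashem, Collina, Immorlica, Lucier and Slivkins show this in a stylized model with hidden intents, best-responding users and bandit feedback. They prove two main theorems. We give short proofs of both, using one elementary lemma.

First, suppose rewards are Bernoulli with means bounded away from 0 and 1, and some answer policy belongs to no optimal equilibrium. Then the dynamics stay suboptimal forever with positive probability, and we recover the original probability bound. Second, suppose rewards are deterministic, and there are at least three answers, at least two prompts, and more intents than prompts. Then on an open set of instances the system ends up worse than it started. A single reward table proves this for all such sizes, under any tie-breaking. The original statement omits the condition that intents outnumber prompts, and we show that the model requires it.

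## 1. Introduction

When an AI system is retrained, its users change how they prompt it, and this changes the data for the next retraining. The system sees prompts but not the intents behind them. It can therefore mistake a change in who uses a prompt for a change in the quality of its answer. If it never explores, the mistake may be permanent.

Banihashem et al. [1] model this loop with a set $I$ of intents, $K$ prompts and a set $A$ of answers. Their two main theorems concern (i) *optimization failure*, in which long-run utility stays below the optimum [1, Theorem 2], and (ii) *model deterioration*, in which it falls below the initial utility [1, Theorem 7]. We reprove both from the definitions. In each proof we arrange for some prompts to return one fixed answer whatever the users do, so that these prompts drop out of the analysis.

For optimization failure, we make *every* prompt return the same answer. User behavior is then irrelevant, and the utility is a column sum of the reward matrix. This gives the original bound under the original assumptions (Theorem 3). The saving here is modest, since the argument in [1] is already short and ours uses a special case of its locking event. We dispense with its bookkeeping of realized pairs and its case analysis, and we obtain an explicit utility gap.

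For model deterioration the saving is larger. The proof in [1] follows a $3\times2\times3$ game through a trajectory governed by eleven inequalities. It then exhibits a feasible point, replicates the game in blocks, and shows by induction that the blocks do not interact. We use a different construction, in which *all prompts but one* return the same answer. What remains is a comparison of two averages at a single prompt. For deterministic rewards, this handles all sizes with $|I|>K\ge2$ and $|A|\ge3$ at once, from any surjective initial prompting policy (Theorem 6). For these sizes it also gives the harm bound of [1, Theorem 8].

One correction is needed. Theorem 7 of [1] is stated for all $|I|\ge3$, $K\ge2$ and $|A|\ge3$, while its written proof treats the sizes $(3D,2D,3D)$. The model requires a surjective initial prompting policy, so it has no instances with $K>|I|$. For $K=|I|$ we show that the statement is false (Proposition 8). Thus our proof covers every size in the stated range for which the theorem is true.

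**RELATED WORK: failures of greedy learning.** The model, the definitions and the two theorems are due to [1], and we know of no other proofs of these theorems. It is a standard observation that a greedy bandit algorithm abandons an arm whose initial samples are all zero; see [2, footnote 7]. Lemma 1 is this observation with zero replaced by an arbitrary threshold. Banihashem et al. [2] obtain much stronger failure probabilities for ordinary bandits, and Slivkins et al. [7] characterize the failure of greedy learning under finite reward structures. These works do not involve a prompt interface.

**Endogenous data.** Performative prediction [6] studies retraining when the deployed model determines the data distribution. Narang et al. [5] study learners whose users choose among them, and Esponda [3] studies agents who ignore selection in their own feedback. The effect of reassigning individuals on group averages is known as the Will Rogers phenomenon [4]. The idea that such a shift, frozen by bandit feedback, causes deterioration comes from [1]. There, the shift occurs when a high-reward intent *leaves* a prompt. In our construction a low-reward intent *enters* one, and a default answer of nearly constant value keeps all other prompts fixed.

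## 2. Model and Preliminaries

We use the model of [1].

**Learning via prompt interface.** The sets $I$, $[K]$ and $A$ are finite, each with at least two elements. The users play a *prompting policy* $\pi_H:I\to[K]$, and the designer plays an *answer policy* $\pi_D:[K]\to A$. Given a matrix $\mu\in[0,1]^{I\times A}$ of mean rewards, both sides have utility
$$u(\pi_H,\pi_D)=\sum_{i\in I}\mu_{i,\pi_D(\pi_H(i))}.$$

**Rewards.** In Section 3, rewards are independent Bernoulli draws with means in $[\alpha,1-\alpha]$, for a constant $\alpha>0$. In Section 4 they are deterministic: answer $a$ always gives intent $i$ the reward $\mu_{i,a}$. As in the deterioration results of [1], this may be any number in $[0,1]$.

**Learning dynamics.** The designer's *estimate* $\hat\mu_{p,a}$ is the average of all rewards recorded so far for prompt $p$ and answer $a$. Fix a surjective initial prompting policy $\pi_H^0$. Initially, for each intent $i$ and answer $a$, the designer records $n_0\ge1$ samples under the pair $(\pi_H^0(i),a)$. Each round $t\ge1$ then has three stages.

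1. At every prompt $p$, the designer picks an answer $\pi_D^t(p)$ with the largest estimate. We say that $p$ *plays* this answer.
2. Every intent picks a prompt $\pi_H^t(i)$ whose answer gives it the largest mean reward.
3. Every intent receives one reward, which is recorded under the prompt it used and the answer it received.

Ties are broken arbitrarily throughout. Write $u_t=u(\pi_H^t,\pi_D^t)$, where $\pi_D^0$ is greedy for the initial estimates.

**Equilibrium benchmark.** Let $u^*$ be the maximum of $u$. Neither side can gain by deviating from a maximizer, so the *optimal Nash equilibria* are exactly the pairs with utility $u^*$.

**Fixing a prompt.** Both main proofs use the following lemma.

**Lemma 1** *Fix a prompt $p$, an answer $z$ and a number $c$. Suppose the initial estimates at $p$ are above $c$ for $z$ and at most $c$ for all other answers. Suppose also that $z$ never yields a reward below $c$. Then $p$ always plays $z$.*

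**Proof** The estimate of $(p,z)$ stays above $c$, because it pools samples that average above $c$ with samples that are at least $c$. Any other answer keeps its initial estimate, at most $c$, until $p$ first plays it. So $p$ never does. ■

## 3. Optimization Failures

In this section rewards are Bernoulli, with means in $[\alpha,1-\alpha]$.

**Definition 2** *The event* `FAIL` *occurs if there is $\eta>0$ such that $\frac1T\sum_{t=1}^T u_t\le u^*-\eta$ for all large $T$.*

The following is [1, Theorem 2].

**Theorem 3** *If there is an answer policy that belongs to no optimal Nash equilibrium, then*
$$\mathbb P[\texttt{FAIL}]\ \ge\ \alpha^{\,n_0|I||A|}\ =\ \exp\big(-\Theta(n_0\,|I|\,|A|)\big).$$

**Proof** Take such a policy, and let $z$ be its answer at prompt 1. Sending every intent to prompt 1 gives utility $w=\sum_i\mu_{i,z}$, so $w<u^*$.

There are $n_0|I||A|$ independent initial samples. With probability at least $\alpha^{n_0|I||A|}$, those of $z$ all equal 1 and the others all equal 0. In that case every prompt always plays $z$, by Lemma 1 with $c=0$. Hence $u_t=w$ for all $t$, and `FAIL` occurs with $\eta=u^*-w$. ■

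The proof never uses the fact that users best-respond, so the theorem holds for arbitrary user behavior.

## 4. Model Deterioration

In this section rewards are deterministic.

**Definition 4 (Model deterioration)** *Suppose $\frac1T\sum_{t=1}^T u_t$ has a limit $u_\infty$. The* harm *is $u_0-u_\infty$, and the model* deteriorates *if the harm is positive.*

We start with a small example, which the proof does not rely on. Intent $i_1$ is initially alone at prompt 1, while $i_2$ and $i_3$ share prompt 2.

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| $i_1$ | 0.9 | 0.8 | 0.3 |
| $i_2$ | 0.4 | 0 | 0.3 |
| $i_3$ | 0 | 0 | 0.3 |

Prompt 2 plays $z$ forever, since $z$ starts ahead there and is worth the same to everyone. Prompt 1 starts with $x$. This attracts $i_2$, who pulls the estimate of $x$ toward $0.65$. Prompt 1 therefore switches to $y$, and $i_2$ leaves. The estimate of $x$ is never repaired. In the end $i_1$ receives $y$ instead of $x$, and the others receive what they had initially.

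**Deterioration on an Open Set.** The same argument works with more intents, prompts and answers, and with slack in every entry.

**Definition 5 (Non-degenerate set)** *A set of reward matrices is* non-degenerate *if its Lebesgue measure in $[0,1]^{I\times A}$ is positive.*

**Theorem 6** *Let $|I|>K\ge2$ and $|A|\ge3$. Fix any $n_0\ge1$, any surjective $\pi_H^0$ and any $\varepsilon\in(0,\frac12]$. There is a nonempty open box of reward matrices on which, under any tie-breaking, the model deteriorates with harm greater than $\frac12-\varepsilon$. In particular, deterioration occurs on a non-degenerate set.*

**Proof** Since $|I|>K$, some prompt $q$ initially has at least two intents. Let $j$ be one of them. Let $p$ be another prompt, let $S$ be its set of initial intents, and let $k=|S|\ge1$. Choose distinct answers $x,y,z$, and put
$$\delta=\frac{\varepsilon}{5k},\qquad \theta=\frac{k}{k+1}+3\delta.$$
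Let each $\mu_{i,a}$ range over the open interval of length $\delta$ with the following left endpoint.

| | $x$ | $y$ | $z$ | other answers |
|---|---|---|---|---|
| intents in $S$ | $1-\delta$ | $\theta$ | $3\delta$ | $0$ |
| intent $j$ | $4\delta$ | $0$ | $3\delta$ | $0$ |
| other intents | $0$ | $0$ | $3\delta$ | $0$ |

As $5\delta\le\frac1{2k}\le\frac1{k+1}$, we have $4\delta<\theta$ and $\theta+\delta\le1-\delta$. So the box lies in $[0,1]^{I\times A}$, and intents in $S$ rank $x$ first and $y$ second.

*Step 1: every prompt other than $p$ always plays $z$.* All rewards of $z$ exceed $3\delta$. At these prompts, the other answers have initial estimates below $\delta$, except for $x$ at $q$. That estimate is below $(5\delta+\delta)/2=3\delta$, because $j$ shares $q$ with at least one other intent. Apply Lemma 1 with $c=3\delta$.

*Step 2: prompt $p$ eventually plays $y$ forever.* By Step 1, each intent chooses between $z$ and the answer at $p$. So the users of $p$ are exactly $S$ when it plays $y$, and exactly $S\cup\{j\}$ when it plays $x$.

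The estimate of $(p,y)$ is therefore always the average of $\mu_{i,y}$ over $S$, which exceeds $\theta$. Answers other than $x$ and $y$ start below $\theta$, so $p$ never plays them. If $p$ played $x$ infinitely often, the estimate of $(p,x)$ would tend to
$$\frac1{k+1}\sum_{i\in S\cup\{j\}}\mu_{i,x}\ <\ \frac{k+5\delta}{k+1}\ <\ \theta.$$
Then $x$ would lose to $y$ in all late rounds, a contradiction.

*Step 3: the harm.* Initially $S$ receives $x$ and everyone else receives $z$. Eventually $S$ receives $y$ and everyone else receives $z$. Hence
$$u_0-u_\infty=\sum_{i\in S}(\mu_{i,x}-\mu_{i,y})\ >\ k(1-2\delta-\theta)=\frac{k}{k+1}-\varepsilon\ \ge\ \frac12-\varepsilon.\qquad■$$

This proves Theorems 7 and 8 of [1] for $|I|>K\ge2$ and $|A|\ge3$. The harm bound also holds when measured from round 1, since $\pi_D^1=\pi_D^0$ here and so $u_1\ge u_0$. For $K=2$, the users' best response to the final answer policy is unique. The policy pair then reaches a fixed point, which gives [1, Theorem 5].

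**Maximum Harm.** If several intents take the role of $j$, the loss can be much larger.

**Proposition 7** *Let $|A|\ge3$, and suppose two distinct prompts initially have $k\ge1$ and $m+1\ge2$ intents. For every $\varepsilon>0$ there is a nonempty open box of reward matrices on which, under any tie-breaking, $u_0$ and $u^*$ are within $\varepsilon$ of $k$, and $u_\infty$ is within $\varepsilon$ of $k^2/(k+m)$.*

Choose $\pi_H^0$ so that $k=1$ and $m=|I|-K$. The fraction of the initial utility that survives can then be arbitrarily close to $1/(|I|-K+1)$, and the same holds for the optimal utility.

**Deterioration on a non-degenerate set requires more intents than prompts.** Surjectivity of $\pi_H^0$ forces $K\le|I|$, so the only number of prompts left to consider is $K=|I|$.

**Proposition 8** *Let $K=|I|$, and suppose every intent has a unique best answer. Then, under any tie-breaking, $u_t=u^*$ for all $t\ge1$. Hence, for $K=|I|$, deterioration occurs only on a set of measure zero.*

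Both propositions are proved in Appendix B.

# APPENDICES

The proofs of Theorems 3 and 6 are complete as given above and use nothing from these appendices.

## Appendix A. More on Model Deterioration (Section 4)

One could admit $K>|I|$ by dropping surjectivity, but a rule is then needed for prompts with no initial data. Suppose all such prompts return one fixed default answer throughout, and take this answer as $z$. Step 1 holds for these prompts by convention. The proof of Theorem 6 then applies to any non-injective $\pi_H^0$ that uses at least two prompts, with $p$ chosen among the prompts in use.

Such a policy exists whenever $|I|\ge3$ and $K\ge2$. In this variant of the model, the same proof therefore covers the entire range of sizes stated in [1, Theorem 7].

## Appendix B. Proofs of the Propositions

### B.1. Proof of Proposition 7

**Proof** Let $p$ and $q$ be the prompts with $k$ and $m+1$ initial intents. Let $S$ be the initial intents of $p$, and let $J$ consist of $m$ of the initial intents of $q$. Put
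$$c=(2m+1)\delta,\qquad\theta=\frac{k}{k+m}+c+2\delta,$$
where $\delta>0$ is small enough that $\theta+\delta\le1-\delta$. Use open intervals of length $\delta$ with the following left endpoints.

| | $x$ | $y$ | $z$ | other answers |
|---|---|---|---|---|
| intents in $S$ | $1-\delta$ | $\theta$ | $c$ | $0$ |
| intents in $J$ | $c+\delta$ | $0$ | $c$ | $0$ |
| other intents | $0$ | $0$ | $c$ | $0$ |

The initial estimate of $(q,x)$ is below $\frac{m(c+2\delta)+\delta}{m+1}=c$. As in Step 1, Lemma 1 shows that every prompt other than $p$ always plays $z$.

The users of $p$ are then $S$ when it plays $y$, and $S\cup J$ when it plays $x$. The average reward of $x$ over $S\cup J$ is below $\frac{k+m(c+2\delta)}{k+m}<\theta$. As in Step 2, prompt $p$ eventually plays $y$ forever.

So $S$ receives $x$ initially and $y$ eventually. As $\delta\to0$, all rewards of intents outside $S$ tend to 0, while $\mu_{i,x}\to1$ and $\mu_{i,y}\to k/(k+m)$ for $i\in S$. Hence $u_0\to k$, $u^*\to k$ and $u_\infty\to k^2/(k+m)$, uniformly over the box. ■

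### B.2. Proof of Proposition 8

**Proof** Here $\pi_H^0$ is a bijection, so the initial estimates at each prompt form one row of $\mu$. Consider any answer $b$ that is best for some intent. Among the intents whose best answer is $b$, let $i_b$ minimize $\mu_{i,b}$, and put $p_b=\pi_H^0(i_b)$.

We show by induction on $t\ge1$ that every $p_b$ plays $b$ in round $t$. Suppose this held in all earlier rounds. In those rounds, every intent could obtain its unique best answer, and so it did. Thus every reward recorded for $(p_b,b)$ came from an intent whose best answer is $b$, and the estimate of $(p_b,b)$ is at least $\mu_{i_b,b}$. Every other answer $a$ still has its initial estimate at $p_b$, namely $\mu_{i_b,a}<\mu_{i_b,b}$. So $p_b$ plays $b$ in round $t$.

It follows that $u_t=\sum_i\max_a\mu_{i,a}=u^*\ge u_0$ for all $t\ge1$. The matrices in which some intent has two best answers lie in finitely many hyperplanes, so they have measure zero. ■
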